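# A Sharp Angular Acceleration Limit for Continuous Time-Invariant Attitude Command Filters on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the derivatives of an attitude command are unavailable, a geometric multi-rotor controller can obtain its feedforward signals from a filter on SO(3). We determine how smooth the output of such a filter can be. Consider all filters that are time-invariant, depend continuously on the command, reproduce constant commands, and accept every command with angular rate at most $\omega$. In a vector space, the worst-case output acceleration of such filters can be arbitrarily small. On SO(3), we prove that its infimum is exactly $\omega^2/4$. The lower bound assumes neither causality nor accuracy on moving commands, and it holds in mean square for some coning command. The limit is approached by causal, frame-independent filters with finite memory. Their existence is proved by duality, with no explicit bound on memory length or lag. If commands stay a fixed angle away from inverted flight, the infimum drops to zero.

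## 1 Introduction

Geometric attitude controllers use the angular velocity and angular acceleration of their reference as feedforward [1, 2]. These signals are missing when a vehicle knows only the position and heading that it should follow. Kumar, Roy and Sujit [3] address this by passing the commanded attitude $R_c$ through a second-order filter on SO(3). The vehicle tracks the filter output $R_d$, and the output acceleration $\dot\Omega_d$ enters the control moment directly. Their error bound improves as the filter is made faster. We ask the opposite question: *how small can $\dot\Omega_d$ be kept if the filter may be as slow as we wish?*

For a position signal, a long moving average makes the acceleration as small as desired. The same holds for an unwrapped heading angle. We show that a filter defined on all of SO(3) faces a positive limit, and we compute it.

Earlier work provides particular designs. Command filtered backstepping is developed in [4] and applied to quaternions in [5]. Time-invariant, frame-independent smoothing filters for orientation data are constructed in [6]. Recent reference-shaping and governor methods treat attitude constraints [7, 8]. To our knowledge, no limit valid for all attitude filters has been given.

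Our lower bound is related to the obstructions to continuous global attitude stabilization [9] and to continuous means on spheres [10], which are qualitative. It uses Birkhoff's idea of sweeping out a sphere by loops [11]. The closest work to our upper bound is that of Noakes [12], who derived the multiplier equation and two conserved quantities for interpolating curves of least peak acceleration. We use their counterparts for a speed-dependent acceleration bound on the whole time axis.

Our contributions are the following.

- For every continuous time-invariant filter that reproduces constants and accepts all commands of rate at most $\omega$, and every $0<\nu\le\omega/2$, some coning command of frequency $\nu$ produces a root-mean-square output acceleration of at least $\nu^2$. The unfiltered coning commands never exceed $\nu^2$, so filtering cannot improve their worst case.
- We prove that causal finite-memory filters in this class keep the peak acceleration arbitrarily close to $\omega^2/4$ on all such commands. The constant is therefore exact.
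- We show that the limit disappears when the commanded tilt is bounded away from $180^\circ$. The thrust saturation in [3] imposes such a bound. Our limit thus applies when the filter must also serve unrestricted maneuvers.

Section 2 formulates the problem, Section 3 describes the filter, and Section 4 proves the main results. Section 5 concludes. The lemmas are proved in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\hat a$ for the matrix of $a\times(\cdot)$. The average of a periodic function over a period is $\langle\cdot\rangle$. For a vector function $Z$, put $\|Z\|_{C^2}=\sup_t|(Z,\dot Z,\ddot Z)|$. Fix a smooth probability density $\chi$ supported in $(-1,1)$, and let $\chi_L(t)=\chi(t/L)/L$.

### 2.2 Attitude Kinematics

An attitude curve satisfies $\dot R=R\hat\Omega$. Let $\varpi:S^3\to\mathrm{SO}(3)$ be the covering by unit quaternions. For a curve $y$ in $S^3\subset\mathbb R^4$, write

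$$v=\dot y,\qquad W=|v|^2,\qquad \tau=\ddot y+Wy .$$

Thus $\tau\perp y$ is the covariant acceleration. If $R=\varpi(y)$, then $\dot y=\frac12y\Omega$ and $\tau=\frac12y\dot\Omega$. Hence

$$|\Omega|=2\sqrt W,\qquad |\dot\Omega|=2|\tau|. \tag{1}$$

### 2.3 Filtering Objective

Fix $\omega>0$. Let $\mathcal U_\omega$ be the set of Lipschitz commands $R_c:\mathbb R\to\mathrm{SO}(3)$ with $|\Omega_c|\le\omega$ almost everywhere.

**Definition 1.** A *command filter* on a shift-invariant subset of $\mathcal U_\omega$ assigns to each command $R_c$ a $C^1$ curve $R_d:\mathbb R\to\mathrm{SO}(3)$, with $\Omega_d$ locally absolutely continuous, such that:

- **(F1)** Shifting the command in time shifts the output by the same amount.
- **(F2)** The map $R_c\mapsto(R_d,\Omega_d)$ is continuous for locally uniform convergence.
- **(F3)** If $R_c$ is constant, then $R_d=R_c$.

For causal filters, (F2) is the fading-memory property of [13]. For a filter given by a differential equation, the definition describes its steady-state response (see Corollary 1). Our objective is to find

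$$a^*(\omega)=\inf_{\text{filters on }\mathcal U_\omega}\ \sup_{R_c\in\mathcal U_\omega}\ \operatorname*{ess\,sup}_{t}|\dot\Omega_d(t)|.$$

## 3 Filter Design

The filter lifts the command to $S^3$, mollifies it, and applies a finite cascade of small corrections. Each correction tightens a speed-dependent bound on the acceleration.

### 3.1 Acceleration Envelope

A circle in $S^3$ traversed with unit angular frequency has $|\tau|^2=W(1-W)$. We use the least nonincreasing majorant of this function, which is $C^1$:

$$F_0(W)=\begin{cases}1/4,&0\le W\le1/2,\\ W(1-W),&W\ge1/2.\end{cases}$$

For $\mu>1$ and $\beta>0$, let $\mathcal K(\mu,\beta)$ be the set of curves $y:\mathbb R\to S^3$ with Lipschitz derivative and

$$|\tau|^2\le\mu\beta^2F_0(W/\beta)\quad\text{a.e.}$$

Since $F_0<0$ beyond $1$, these curves satisfy

$$W\le\beta,\qquad |\tau|\le\tfrac12\beta\sqrt\mu. \tag{2}$$

A dilation of time identifies $\mathcal K(\mu,\beta)$ with $\mathcal K(\mu):=\mathcal K(\mu,1)$. On this set we write $F=\mu F_0(W)$, $F'=\mu F_0'(W)\le0$ and $G=\sqrt F$.

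For a compact interval $I\subset(1,\infty)$, put

$$\mathcal X_I=\{(\mu,y):\mu\in I,\ y\in\mathcal K(\mu)\}.$$

This set is compact for local $C^1$ convergence, by the Arzelà–Ascoli theorem and the convexity of the constraint in $\tau$.

### 3.2 Correction Stage

Given a bounded $C^2$ function $Z:\mathbb R\to\mathbb R^4$ and a small $s>0$, one stage replaces $y$ by

$$y_s=\frac{y+sZ}{|y+sZ|}. \tag{3}$$

Put $\alpha=Z\cdot y$, so that $\partial_sy_s|_{s=0}=Z-\alpha y$. Differentiation gives, at $s=0$,

$$\tfrac12\partial_sW_s=v\cdot\dot Z-\alpha W,\qquad 
\tfrac12\partial_s|\tau_s|^2=\tau\cdot(\ddot Z+WZ-2\dot\alpha v)-\alpha|\tau|^2.$$

For $y\in\mathcal K(\mu)$, let

$$\Sigma_{\mu,y}=\{(t,\eta)\in\mathbb R\times\mathbb R^4:\ \eta\perp y(t),\ |\eta|^2=\mu F_0(W(t))\}.$$

On this set define

$$DZ=\eta\cdot(\ddot Z+WZ-2\dot\alpha v)-\alpha F-F'(v\cdot\dot Z-\alpha W). \tag{4}$$

This is the first variation of $\frac12(|\tau|^2-F)$ when the acceleration takes the boundary value $\eta$. It is linear in $(Z,\dot Z,\ddot Z)$. Its coefficients are continuous in $(\mu,y,v,\eta)$ and do not involve $\tau$.

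We need a field $Z$, computed from a finite window of $y$, that makes $DZ$ negative up to a small error. Lemma 3 supplies one for every $\mu>1$.

## 4 Theoretical Analysis

### 4.1 Auxiliary Results

The first lemma is a Wirtinger inequality for the sphere. It is sharp, since circles of unit frequency give equality.

**Lemma 1.** *Let $y$ be a $2\pi$-periodic curve in $S^3$ with locally absolutely continuous derivative. If $E=\langle W\rangle\le1/2$, then $\langle|\tau|^2\rangle\ge E(1-E)$.*

*Proof.* See Appendix A.

The second lemma says that a Lagrange multiplier for the envelope can be supported only where $W=1$.

**Lemma 2.** *Let $\mu>1$ and $y\in\mathcal K(\mu)$. Let $\sigma$ be a nonnegative Radon measure on $\Sigma_{\mu,y}$ with $\int DZ\,d\sigma=0$ for every $Z\in C_c^2(\mathbb R,\mathbb R^4)$. Then $\int F\,d\sigma=0$.*

*Proof.* See Appendix B.

**Lemma 3.** *For every compact interval $I\subset(1,\infty)$ and every $\delta>0$, there is a continuous map $(\mu,y)\mapsto Z$ from $\mathcal X_I$ to $C^2_{\rm loc}(\mathbb R,\mathbb R^4)$ with the following properties. It is bounded in $\|\cdot\|_{C^2}$ and commutes with time shifts and with $\mathrm O(4)$. The value $Z(t)$ depends only on $\mu$ and on $y$ in a window of fixed length around $t$. Moreover,*

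$$DZ+F\le2\delta\quad\text{on }\Sigma_{\mu,y}. \tag{5}$$

*Proof.* See Appendix C.

### 4.2 Lower Bound

A *coning command* of frequency $\nu$ is a curve

$$R_c(t)=\exp(\nu t\hat e_3)\,R_0\exp(-\nu t\hat e_3),\qquad R_0\in\mathrm{SO}(3).$$

Its lift is a circle in $S^3$ traversed with frequency $\nu$. By (1), it has $|\Omega_c|\le2\nu$ and $|\dot\Omega_c|\le\nu^2$.

**Theorem 1.** *For every command filter on $\mathcal U_\omega$ and every $0<\nu\le\omega/2$, the response to some coning command of frequency $\nu$ satisfies*

$$\langle|\dot\Omega_d|^2\rangle^{1/2}\ge\nu^2.$$

*Proof.* Rescale time so that $\nu=1$.

**Step 1.** For $P\in S^3$, let $q_P(t)=e^{\mathbf kt/2}Pe^{-\mathbf kt/2}$. This curve rotates the $\mathbf i,\mathbf j$ components of $P$ through the angle $t$ and fixes the other two. It lifts a coning command.

For $0\le s\le1$, evaluate at time zero the response to $t\mapsto\varpi(q_P(st))$. By (F2), this gives a homotopy of maps $S^3\to\mathrm{SO}(3)$. By (F3), it starts at $\varpi$. Lift it to a homotopy starting at the identity of $S^3$. The final map $\varphi:S^3\to S^3$ has degree one.

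Since $q_{q_P(t)}=q_P(\cdot+t)$, property (F1) shows that

$$y_P(t)=\varphi(q_P(t))$$

is a $2\pi$-periodic lift of the response to $\varpi(q_P)$.

**Step 2.** The energy $E(P)=\langle|\dot y_P|^2\rangle$ is continuous and vanishes at $P=1$. If $E(P)=1/2$ for some $P$, then Lemma 1 and (1) give $\langle|\dot\Omega_d|^2\rangle\ge1$, as required. Otherwise $E<1/2$ throughout $S^3$. We rule this out.

**Step 3.** Let $\bar y_P=\langle y_P\rangle$. Fourier expansion gives

$$|\bar y_P|^2\ge1-E(P)>\tfrac12,\qquad |y_P(0)-\bar y_P|^2\le E(P)\sum_{k\ne0}k^{-2}<\frac{\pi^2}6.$$

If the segment from $y_P(0)$ to $\bar y_P$ contained the origin, its length would exceed $1+1/\sqrt2$, contrary to the second bound. Hence $P\mapsto\bar y_P/|\bar y_P|$ is homotopic to $\varphi$ and has degree one.

This map is also constant on every circle $q_P(\mathbb R)$. It therefore factors continuously through the projection of $S^3$ onto the closed unit disc in the $1,\mathbf k$ plane. Its degree is then zero, a contradiction. ∎

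### 4.3 Sharpness

**Theorem 2.** *For every $\varepsilon>0$, there is a command filter on $\mathcal U_\omega$ whose outputs are $C^2$ and satisfy*

$$|\Omega_d|\le(1+\varepsilon)\omega,\qquad|\dot\Omega_d|\le(1+\varepsilon)\frac{\omega^2}4.$$

*For some finite $T$, the value $R_d(t)$ depends only on $R_c|_{[t-T,t]}$. The filter commutes with $R_c\mapsto Q_1R_cQ_2$ for all $Q_1,Q_2\in\mathrm{SO}(3)$. Consequently,*

$$a^*(\omega)=\omega^2/4.$$

*Proof.* Rescale time so that $\omega=2$. Choose $\mu_1,\beta_0>1$ with $\sqrt{\mu_1}\,\beta_0^2\le1+\varepsilon$.

**Step 1.** A lift $q$ of a command is 1-Lipschitz, so $|\chi_\rho*q|\ge1-\rho$. For small $\rho$, the smooth curve

$$y=\frac{\chi_\rho*q}{|\chi_\rho*q|}$$

has $W\le(1-\rho)^{-2}<\beta_0$. Its acceleration is bounded independently of $q$. Thus all these curves belong to $\mathcal K(\mu_2,\beta_0)$ for a single $\mu_2>\mu_1$.

**Step 2.** Choose $\gamma>0$ with $(\mu_2/\mu_1)^\gamma\le\beta_0$. Take $Z$ from Lemma 3 with $I=[\mu_1,\mu_2]$ and $\delta=\gamma/16$. We claim that, for some $s_0>0$, the stage (3) maps

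$$\mathcal K(\mu)\ \longrightarrow\ \mathcal K(\mu e^{-s},e^{\gamma s})\qquad(\mu\in I,\ 0\le s\le s_0). \tag{6}$$

This amounts to $\mathcal P_s\le0$, where

$$\mathcal P_s=\tfrac12\left(|\tau_s|^2-\mu e^{-s+2\gamma s}F_0(e^{-\gamma s}W_s)\right).$$

By shift invariance, it suffices to work at $t=0$ and to treat $\tau(0)$ as a free tangent vector with $|\tau(0)|^2\le F$. The triples $(\mu,y,\tau(0))$ form a compact set. Both $\mathcal P_s$ and $\partial_s\mathcal P_s$ are jointly continuous in the triple and in small $s$.

On this set, $\mathcal P_0\le0$. Where $\mathcal P_0=0$, equations (4) and (5) give

$$\partial_s\mathcal P_s|_{s=0}=DZ+\tfrac12F-\gamma\left(F-\tfrac12WF'\right)\le2\delta-\frac\gamma4<0.$$

Here we used $F_0-\frac12WF_0'=\frac12\max(W,\frac12)$. Compactness now proves (6).

**Step 3.** Choose an integer $N$ with $s=N^{-1}\ln(\mu_2/\mu_1)\le s_0$. Apply (6) $N$ times, conjugating each stage by the appropriate time dilation. The result lies in $\mathcal K(\mu_1,\beta)$, where $\beta=\beta_0(\mu_2/\mu_1)^\gamma\le\beta_0^2$. Equations (1) and (2) give the stated bounds.

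Every stage is continuous and time-invariant, preserves $C^2$ regularity, and uses a bounded window. A final delay therefore makes the cascade causal.

The cascade commutes with $\mathrm O(4)$. In particular, it commutes with $q\mapsto-q$ and with left and right multiplication by unit quaternions. It thus descends to a frame-independent map on SO(3).

If $y\equiv P$, then $Z$ is fixed by the stabilizer of $P$ in $\mathrm O(4)$. So $Z$ is parallel to $P$, and $y_s=y$. This proves (F3).

Finally, Theorem 1 with $\nu=\omega/2$ gives $a^*(\omega)\ge\omega^2/4$. ∎

### 4.4 Consequences for Multi-rotor Command Filters

Consider filter dynamics $\dot\xi=g(\xi,R_c)$, where the finite-dimensional state $\xi$ includes $(R_d,\Omega_d)$ and $\dot R_d=R_d\hat\Omega_d$. The auxiliary dynamics of [3] have this form. A usual design goal is a unique steady state for each input, as for convergent systems [14].

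**Corollary 1.** *Let $g$ be continuous on a compact set $K$ of pairs $(\xi,R_c)$. Suppose that for each command in $\mathcal U_\omega$, exactly one solution on $\mathbb R$ has $(\xi(t),R_c(t))\in K$ for all $t$. Suppose also that this solution has $R_d=R_c$ when the command is constant. Then $|\dot\Omega_d|\ge\omega^2/4$ somewhere on $K$.*

*Proof.* Uniqueness gives (F1), and (F3) is assumed. If commands converge, their solutions are precompact by the Arzelà–Ascoli theorem. Every limit is a solution in $K$ for the limiting command, so uniqueness gives (F2). Apply Theorem 1. ∎

The next result shows that the limit depends on admitting all attitudes.

**Proposition 1.** *Fix $\vartheta_0<\pi$ and $\varepsilon>0$. On the commands in $\mathcal U_\omega$ with $\angle(R_ce_3,e_3)\le\vartheta_0$ at all times, there is a causal finite-memory command filter with $|\dot\Omega_d|\le\varepsilon$.*

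*Proof.* Write $R_c=\exp(\hat w)\exp(\psi\hat e_3)$, with $w\perp e_3$, $|w|\le\vartheta_0$ and $\psi$ continuous. This representation is unique up to adding a constant multiple of $2\pi$ to $\psi$. Both $w$ and $\psi$ are Lipschitz, with constants depending only on $\omega$ and $\vartheta_0$.

Convolve them with $\chi_L(\cdot-L)$ to obtain $w_d,\psi_d$, and put $R_d=\exp(\hat w_d)\exp(\psi_d\hat e_3)$. This defines a causal command filter. Uniformly over commands, $\dot\psi_d=O(1)$, while $\dot w_d$, $\ddot w_d$ and $\ddot\psi_d$ are $O(1/L)$. For a smooth matrix function $A$,

$$\Omega_d=\exp(-\psi_d\hat e_3)A(w_d)\dot w_d+\dot\psi_de_3.$$

Hence $\dot\Omega_d=O(1/L)$. ∎

**Remark 1.** Theorem 1 does not cover filters that are time-varying, discontinuous, or have several steady states for one command. Theorem 2 gives no estimate of $T$ or of the error on moving commands. Its output does settle exactly, within time $T$ after the command stops.

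## 5 Conclusion

For continuous time-invariant filters that reproduce constants and accept all attitude commands of rate at most $\omega$, the worst-case output acceleration has infimum $\omega^2/4$. Coning commands enforce the limit, and causal finite-memory filters approach it. Within this class, an acceleration budget $a$ therefore supports every rate bound below $2\sqrt a$ and none above it.

It remains open whether the infimum is attained and how much memory is needed to approach it.

## References

1. T. Lee, M. Leok, N. H. McClamroch. Geometric tracking control of a quadrotor UAV on SE(3). *IEEE Conference on Decision and Control*, 2010.
2. T. Lee. Geometric tracking control of the attitude dynamics of a rigid body on SO(3). arXiv:1010.1725.
3. Y. Kumar, S. B. Roy, P. B. Sujit. Geometric tracking control of a multi-rotor UAV for partially known trajectories. arXiv:2311.07331.
4. J. A. Farrell, M. Polycarpou, M. Sharma, W. Dong. Command filtered backstepping. *IEEE Trans. Automat. Control* 54, 2009.
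5. S. Zhao, W. Dong, J. A. Farrell. Quaternion-based trajectory tracking control of VTOL-UAVs using command filtered backstepping. *American Control Conference*, 2013.
6. J. Lee, S. Y. Shin. General construction of time-domain filters for orientation data. *IEEE Trans. Vis. Comput. Graph.* 8, 2002.
7. P. Santos, J. Reis, P. Oliveira, C. Silvestre. Geometric reduced-attitude tracking under a time-varying conic constraint via smooth reference-shaping. arXiv:2607.00793.
8. S. Nakano, M. Suzuki, M. Ohashi, N. Chikami, S. Otabe. Periodic event-triggered explicit reference governor for constrained attitude control on SO(3). arXiv:2604.04041.
9. S. P. Bhat, D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems Control Lett.* 39, 2000.
10. B. Eckmann. Räume mit Mittelbildungen. *Comment. Math. Helv.* 28, 1954.
11. G. D. Birkhoff. Dynamical systems with two degrees of freedom. *Trans. Amer. Math. Soc.* 18, 1917.
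12. L. Noakes. Minimum $L^\infty$ accelerations in Riemannian manifolds. arXiv:1104.2392.
13. S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.
14. A. Pavlov, N. van de Wouw, H. Nijmeijer. *Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach*. Birkhäuser, 2006.
15. H. Omori. Isometric immersions of Riemannian manifolds. *J. Math. Soc. Japan* 19, 1967.
16. D. Sullivan. Cycles for the dynamical study of foliated manifolds and complex manifolds. *Invent. Math.* 36, 1976.

## Appendix A. Proof of Lemma 1

We may assume $\tau\in L^2$. Let $y_k$ be the Fourier coefficients of $y$, and put $\zeta=\ddot y+y-y_0$. Then

$$\langle|\zeta|^2\rangle=\sum_{k\ne0}(k^2-1)^2|y_k|^2\le\sum_k k^2(k^2-1)|y_k|^2=\langle|\ddot y|^2\rangle-E.$$

Since $|\ddot y|^2=|\tau|^2+W^2$, it follows that

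$$\langle|\tau|^2\rangle\ge E(1-E)+\langle|\zeta|^2\rangle-\operatorname{Var}W. \tag{A1}$$

Write $\zeta=\zeta_ny+\zeta_t$ with $\zeta_t\perp y$, and put $S=W/2-y\cdot y_0$. The identities $y\cdot\ddot y=-W$ and $v\cdot\ddot y=\dot W/2$ give

$$\tfrac32W=1-\zeta_n+S,\qquad\dot S=v\cdot\zeta_t.$$

The oscillation of the periodic function $S$ is at most $\pi\langle|\dot S|\rangle$. Its standard deviation is at most half its oscillation. Therefore

$$\tfrac32\sqrt{\operatorname{Var}W}\le\langle\zeta_n^2\rangle^{1/2}+\frac\pi2\sqrt E\,\langle|\zeta_t|^2\rangle^{1/2}\le\sqrt{1+\frac{\pi^2E}4}\;\langle|\zeta|^2\rangle^{1/2}.$$

As $E\le1/2$ and $\pi^2<10$, we obtain $\operatorname{Var}W\le\langle|\zeta|^2\rangle$. Substitution in (A1) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

**Step 1: Multiplier equations.** Let $m$ and $\Phi$ be the images of the measures $\sigma$ and $\eta\sigma$ on the time axis. Then $|\Phi|\le Gm$.

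By (4), the hypothesis expresses $\ddot\Phi$ as a measure plus the derivative of a measure. Hence $\Phi$ has a density of locally bounded variation, which we also call $\Phi$. It is orthogonal to $y$ and vanishes a.e. on $\{W=1\}$.

By mollification, the hypothesis extends to compactly supported $Z$ with Lipschitz derivative, with the leading term read as $\int\Phi\cdot\ddot Z\,dt$. Taking $Z=\alpha y$ gives $\Phi\cdot\tau\,dt=Fm$. Put $r=|\Phi|$ and $u=Gr$. Since $\Phi\cdot\tau\,dt\le u\,dt\le Fm$, equality holds throughout:

$$Fm=u\,dt,\qquad r\tau=G\Phi\quad\text{a.e.} \tag{B1}$$

We must show that $u=0$.

From now on, express tangent vectors in a parallel orthonormal frame along $y$. They become vectors in $\mathbb R^3$, and $\dot v=\tau$. For a tangent field $Z$ with components $X$, equation (4) reads

$$DZ=\eta\cdot\big(\ddot X+WX-(X\cdot v)v\big)-F'v\cdot\dot X.$$

Set $p=\dot\Phi+F'vm$ and $\ell=v\times\Phi$. Integration by parts gives the first equation below, and $\tau\times\Phi=0$ gives the second:

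$$\dot p=v\times\ell,\qquad\dot\ell=v\times p.$$

Thus $p$ and $\ell$ have locally Lipschitz representatives, and

$$C=|p|^2+|\ell|^2$$

is constant.

On the open set $\{W<1\}$, we have $m=(r/G)\,dt$. There $\Phi$ is locally Lipschitz, with $\dot\Phi=p-(F'r/G)v$. The function $u$ is continuous on $\mathbb R$, because $\Phi$ is locally bounded and $G=0$ at $W=1$.

On the open set $O=\{u>0\}$, put

$$n=\Phi/r,\qquad x=v\cdot n,\qquad b=p\cdot n.$$

Then

$$\dot v=Gn,\qquad\dot n=\frac{p-bn}r-\frac{F'}G(v-xn),\qquad\dot W=2Gx,\qquad\dot u=Gb. \tag{B2}$$

In particular, $\dot u=p\cdot\tau$ on $O$, and $u$ is Lipschitz. Off $O$, both sides of this identity vanish a.e. Indeed, $\tau=0$ a.e. on $\{W=1\}$, and $p=\dot\Phi=0$ a.e. on $\{W<1,\ \Phi=0\}$. Since $\dot p\cdot v=0$, we obtain a second constant,

$$H=u-p\cdot v.$$

On $O$ we have $p\cdot(v-xn)=u-H-bx$ and $|p|^2=C-u^2(W-x^2)/F$. With (B2), these give

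$$
\begin{aligned}
G\dot x&=2F-F'W-\frac Fu(H+bx)+F'x^2,\\
G\dot b&=\frac Fu(C-b^2)-2u(W-x^2)-F'(u-H-bx).
\end{aligned}\tag{B3}
$$

**Step 2: Boundedness and a maximum principle.** The conservation laws bound $p$ and $u$. To bound $r$, let $\Theta=\Phi\cdot v$. In distributions,

$$\dot\Theta=u+p\cdot v-F'Wm\ge-\sqrt C. \tag{B4}$$

Also $r^2W=\Theta^2+|\ell|^2\le\Theta^2+C$.

If $\Theta>\sqrt C$ a.e. on an interval, then (B1) gives $\dot W=2G\Theta/r\ge\sqrt{2WF}>0$ a.e. there. The length of that interval is therefore at most

$$T_0=\int_0^1\frac{dW}{\sqrt{2WF}}<\infty.$$

The same length bound holds if $\Theta<-\sqrt C$. Applying (B4) forward or backward in time gives $|\Theta|\le\sqrt C(1+T_0)$ a.e. Hence $r^2W$ and $r^2F=u^2$ are bounded, and so is $r$.

For any $u_0>0$, the states $(v,\Phi,p)$ at times with $u\ge u_0$ now lie in a compact set on which $r$ and $G$ are bounded away from zero.

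Let $J$ be $W$ or $u+\kappa W$, with $\kappa$ constant. These functions are bounded, and they are $C^2$ on $O$. Suppose $u$ is bounded away from zero whenever $J$ is near its supremum. As in [15], maximize $J(t)-\epsilon t^2$, let $\epsilon\to0$, and pass to a convergent subsequence of states. At the limit state,

$$J=\sup J,\qquad\dot J=0,\qquad\ddot J\le0,\qquad u>0,\qquad W<1,$$

where the derivatives are evaluated by (B2) and (B3). We call this a *maximal state* of $J$.

**Step 3: Comparison of the two constants.** Assume from now on that $u\not\equiv0$. Put $\lambda=\mu-1>0$ and $\bar W=\max(W,1/2)$. We claim that

$$\mu C\ge H^2(1+\lambda\sup\bar W). \tag{B5}$$

If $\inf u=0$, then $|H|\le\sqrt C$, and (B5) follows.

If $\inf u>0$, take a maximal state of $W$. It has $x=0$, and $W>0$ because $\dot v\ne0$. The inequality $\dot x\le0$ and (B3) give $u\le H(1-\bar W)$. Consequently,

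$$C\ge\frac{(H-u)^2}W+\frac{u^2W}F\ge\frac{(H-u)^2}{\bar W}+\frac{u^2}{\mu(1-\bar W)}\ge H^2\left(\bar W+\frac{1-\bar W}\mu\right).$$

The second inequality is an equality for $W\ge1/2$. For $W<1/2$, it holds because $H-u\ge u$, so its left side decreases in $W$ on $(0,1/2]$. The third holds because its left side decreases in $u$ on $[0,H(1-\bar W)]$. This proves (B5).

If $C=0$, then $H=0$ and $u\equiv0$. So $C>0$, and we may rescale $\sigma$ to arrange $\mu C=1+\lambda\sup\bar W$. By (B5), we then have $H\le1$.

Let $\kappa\ge0$. At a maximal state of $u+\kappa W$ we have $b=-2\kappa x$, and (B3) gives

$$0\ge G(\dot b+2\kappa\dot x)=F\left(4\kappa+\frac{C-2\kappa H}u\right)-F'(u+2\kappa W-H)-2uW+2ux^2.$$

The coefficient of $H$ is nonpositive. Using $H\le1$ and $\mu C\ge1+\lambda\bar W$, and dropping $2ux^2$, we obtain

$$Q_0+\lambda Q_1\le0, \tag{B6}$$

where $Q_0,Q_1$ are as follows. For $W\le1/2$,

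$$Q_0=\kappa-2uW+\frac{1-2\kappa}{4u},\qquad Q_1=\kappa+\frac{1-4\kappa}{8u}.$$

For $W\ge1/2$, with $\theta=u/(1-W)$,

$$
\begin{aligned}
Q_0&=\frac{1-\theta}\theta\big(u+(1-2\kappa)W\big),\\
Q_1&=(1-W)^2+(2W-1)u+\frac{1-\theta}\theta\,W(W-2\kappa).
\end{aligned}
$$

We apply (B6) with two choices of $\kappa$.

**Step 4: The bound $u\le1-W$.** Suppose this bound fails somewhere. Then

$$\kappa=\sup\frac{u+1/2}{3/2-W}>1.$$

The supremum of $u+\kappa W$ is $(3\kappa-1)/2>\kappa$, so $u$ is bounded away from zero near that supremum. A maximal state exists, and it has $u=\kappa(3/2-W)-1/2$.

If $W\ge1/2$, then $\theta>1$, $W<2\kappa$, and

$$u+(1-2\kappa)W=(3\kappa-1)(\tfrac12-W)\le0.$$

Thus $Q_0\ge0$ and $Q_1>0$.

If $W\le1/2$, then $u\ge\kappa-1/2>\kappa/2>1/2$, and

$$Q_0=(1-2W)\left(u-\frac\kappa2+\frac\kappa{4u}\right)\ge0,\qquad Q_1=\kappa\left(1-\frac1{2u}\right)+\frac1{8u}>0.$$

Both cases contradict (B6). Hence $u\le1-W$ everywhere.

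**Step 5: Vanishing of $u$.** Define a positive, concave $C^1$ function on $[0,1]$ by

$$f(W)=\begin{cases}\sqrt{1-W},&W\le1/2,\\(3/2-W)/\sqrt2,&W\ge1/2.\end{cases}$$

Let $c=\sup u/f(W)>0$. Let $W_*$ be a limit of $W$ along a sequence approaching this supremum, and put $\kappa=-cf'(W_*)>0$. By concavity,

$$u+\kappa W\le cf(W)+\kappa W\le cf(W_*)+\kappa W_*=\sup(u+\kappa W).$$

Near the supremum, $u$ is close to $cf(W)\ge cf(1)>0$, so a maximal state exists. Both inequalities are equalities at that state. It follows that $u=cf(W)$ and $f'(W)=f'(W_*)$, and hence $\kappa=-uf'(W)/f(W)$.

If $W\le1/2$, then $\kappa=u/(2(1-W))$. Step 4 gives $\kappa\le1/2$, and we also have $2uW\le\kappa\le u$. Thus $Q_0\ge0$. If $\kappa\le1/4$, then clearly $Q_1>0$. Otherwise,

$$Q_1\ge\kappa+\frac1{8\kappa}-\frac12\ge\frac1{\sqrt2}-\frac12>0.$$

If $W\ge1/2$, then $2\kappa=2u/(3/2-W)\le\theta\le1$. Thus $Q_0\ge0$, and

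$$Q_1\ge(1-W)^2-\frac W\theta(1-\theta)(\theta-W)\ge\tfrac34(1-W)^2>0.$$

Both cases again contradict (B6). Therefore $u\equiv0$, and (B1) gives $\int F\,d\sigma=0$. ∎

## Appendix C. Proof of Lemma 3

We use a Hahn–Banach alternative between a pointwise inequality and an obstructing measure, in the spirit of [16].

**Step 1: A uniform bound on finite windows.** We claim that there is a constant $B$ with the following property. For every $(\mu,y)\in\mathcal X_I$ and every $L>0$, some $Z$ satisfies

$$\|Z\|_{C^2}\le B,\qquad DZ+F<\delta\quad\text{on }\Sigma_{\mu,y}\cap\{|t|\le L\}. \tag{C1}$$

Suppose not. For each positive integer $j$, choose $(\mu_j,y_j,L_j)$ for which (C1) fails with $B=j$. On the compact set $\Sigma_{\mu_j,y_j}\cap\{|t|\le L_j\}$, the convex family

$$\{DZ+F-\delta:\ \|Z\|_{C^2}\le j\}$$

misses the open cone of strictly negative functions. Separation gives a probability measure $\sigma_j$ on this set with

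$$\int(DZ+F)\,d\sigma_j\ge\delta\qquad\text{whenever }\|Z\|_{C^2}\le j.$$

Put $M=\max I/4$, so that $F\le M$. Then

$$\int F\,d\sigma_j\ge\delta,\qquad\left|\int DZ\,d\sigma_j\right|\le\frac Mj\|Z\|_{C^2}.$$

By the Hahn–Banach and Riesz theorems, there is a nonnegative measure $e_j$ on $\mathbb R$, of mass at most $M/j$, such that

$$\left|\int DZ\,d\sigma_j\right|\le\int|(Z,\dot Z,\ddot Z)|\,de_j\qquad(Z\in C_c^2). \tag{C2}$$

To localize these measures, define

$$A_j(s)=\int_{|t-s|\le1}F\,d\sigma_j,\qquad N_j(s)=\int e^{-|t-s|}\,d\sigma_j+j\int e^{-|t-s|}\,de_j>0.$$

We have $\int A_j\,ds\ge2\delta$ and $\int N_j\,ds\le2(1+M)$. Hence some $s_j$ satisfies

$$A_j(s_j)\ge\frac\delta{2(1+M)}N_j(s_j). \tag{C3}$$

Translate time by $s_j$, and divide both measures by $N_j(s_j)$. The new measures $\sigma_j$ are uniformly bounded on compact sets, while the new $e_j$ tend to zero on compact sets.

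Along a subsequence, $(\mu_j,y_j)\to(\mu,y)$ in $\mathcal X_I$, and $\sigma_j$ converges vaguely to a measure $\sigma$ supported on $\Sigma_{\mu,y}$. The coefficients in (4) converge locally uniformly. Thus (C2) gives $\int DZ\,d\sigma=0$ for all $Z\in C_c^2$, whereas (C3) gives $\int F\,d\sigma>0$. This contradicts Lemma 2 and proves (C1).

**Step 2: A continuous choice.** Fix $L$. The pairs $(\mu,y|_{[-L,L]})$ form a compact metric space in the $C^1$ topology. For fixed $Z$, condition (C1) is open on this space. For a fixed pair, it is convex in $Z$.

A finite partition of unity therefore gives solutions $Y_{\mu,y}$ of (C1) that depend continuously on $(\mu,y|_{[-L,L]})$. Replace $Y_{\mu,y}$ by the Haar average of $Q^{-1}Y_{\mu,Qy}$ over $Q\in\mathrm O(4)$. This preserves (C1) and makes the choice commute with $\mathrm O(4)$.

**Step 3: Time invariance.** Define

$$Z(t)=\int\chi_L(t-s)\,Y_{\mu,\,y(\cdot+s)}(t-s)\,ds.$$

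This map is continuous into $C^2_{\rm loc}$ and bounded in $C^2$. It commutes with time shifts and with $\mathrm O(4)$, and $Z(t)$ uses only $y|_{[t-2L,t+2L]}$.

Compute $\dot Z$ and $\ddot Z$ by differentiating under the integral. The terms in $DZ+F$ in which no derivative falls on $\chi_L$ form an average of quantities smaller than $\delta$. The remaining terms are $O(B/L)$ for $L\ge1$, uniformly on $\mathcal X_I$, because the coefficients of $D$ are bounded. Since $B$ is independent of $L$, a sufficiently large $L$ gives (5). ∎
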